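# Price Attainability in Prediction Markets: An Analysis of the Trading Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myopic risk-averse traders who trade repeatedly with an automated market maker reach a Pareto optimal allocation, and the limiting price can depend on the order in which they trade. We determine which limits the order can produce. Traders have constant relative risk aversion (CRRA), and either the market is binary or relative risk aversion is at least one. With finitely many types of traders, we prove a converse of the convergence theorem. Every Pareto optimal division of the gains from trade among the types is exactly the limit of some trading sequence, provided that each type gains a margin of the order of the liquidity plus the largest individual wealth. The order of this margin is optimal. For general large populations, the set of limiting prices converges to the set of all prices that support an individually rational Pareto optimal allocation. This set does not depend on the market maker. In binary markets the same limit holds when every trader must trade exactly once per round. For example, two large equal camps of logarithmic traders with beliefs 0.1 and 0.9 can be led to any price between 0.26 and 0.74.

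**Keywords:** prediction markets, automated market makers, trading order, Pareto optimality

## 1 Introduction

The price of a prediction market is read as a summary of what its traders believe. This reading is safe only if the price is insensitive to details that carry no information, such as who trades when.

Yu, Gao, Wu and Wang (2022) study myopic traders who return repeatedly to a market maker. They show that the market converges to a Pareto optimal allocation along every sequence in which all traders keep participating. In their example with two CRRA traders, the two possible sequences give different limiting prices. They also state a price invariance theorem, by which this variation vanishes in a large population with uniformly random arrivals. Arrivals need not be random, however. A platform or a block builder may choose them. This leads to two questions.

1. Which Pareto optimal outcomes are limits of trading sequences?
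2. Does the set of limiting prices shrink as the market grows, at least when all traders get equally many turns?

Whoever chooses the order appears to have little power. He cannot set a price or a quantity, and every trade is the best one available to its trader. We show that in a large market this power is nevertheless essentially complete.

Firstly, every Pareto optimal division of the gains among finitely many types is attained exactly, apart from a thin layer along the individual rationality constraints (Theorem 1). With $K$ types, any $2K$ traders can be given all but a bounded part of the gains of an arbitrarily large market (Proposition 2).

Secondly, we identify the limit of the set of attainable prices for a general population (Theorem 2). It is never a single point when beliefs differ. It is the same for every CRRA or exponential market maker whose liquidity is negligible relative to total wealth.

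Thirdly, equal access does not help. In a binary market, sequences made of rounds in which everyone trades once already generate the whole limit set (Theorem 3).

Section 2 sets up the model. Section 3 treats finitely many types, Section 4 treats large populations, and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Related Research

For traders with exponential utilities or risk measures, the limiting price does not depend on the order (Frongillo and Reid 2015; Dudík et al. 2017; Yu et al. 2022). Othman and Sandholm (2010) study order effects for traders who act only once. With repeated trading and wealth effects, Sethi and Vaughan (2016) and Yu et al. (2022) prove convergence and exhibit order dependence in examples.

The closest later work is Huang, Wang and Wang (2026), on two agents and a two-asset constant-function market maker. They show that every interior feasible state is reachable if trades need not benefit the traders, that an individually rational target may be unreachable by improving trades, and that moving first can help or hurt. With two agents there are only two sequences of optimal trades. We know of no earlier description of the limits attainable by optimal trades among many agents.

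In exchange economies, accessibility of Pareto optima goes back to Schecter (1977) and to the neutrality of planning procedures (Cornet 1983). Cassese and Pin (2025) obtain a version for weighted trading networks, and Liao and Zhu (2022) obtain one for a market game. In these results one selects the trades, the sharing or network weights, or an equilibrium. Here each trade is determined and only the order is free. Our limit theorem also contrasts with Debreu and Scarf (1963): replication shrinks the core to the competitive allocations, whereas the attainable set fills the contract set.

Profits from reordering blockchain transactions usually involve trades that the attacker inserts (Daian et al. 2020; Ferreira and Parkes 2023). Our beneficiaries follow the same myopic rule as everyone else. The idea that nearly reversible trades let an intermediary collect the whole surplus appears in Smith and Foley (2008). Our task is to produce such trades from the order alone. We also use the standard duality for homothetic preferences (Eisenberg 1961).

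**Notations:** $\Theta$ is the set of strictly positive probability vectors in $\mathbb R^I$, $\mathbf e$ is the all-one vector, and $\delta_\tau$ is a unit point mass. We write $|\cdot|$ for the Euclidean norm, $d_H$ for Hausdorff distance, and $\mathrm{KL}$ for relative entropy.

## 2 Market Model and Trading Process

There are $I\ge2$ outcomes and $J$ traders. Trader $j$ starts with the position $x_j=w_j\mathbf e$, where $w_j>0$. Her *type* $\tau_j=(\pi_j,\gamma_j)$ lies in a fixed compact set $\mathcal T\subset\Theta\times(-\infty,1)$. Her utility is $V_j(x)=\gamma_j^{-1}\sum_i\pi_{i,j}x_i^{\gamma_j}$, with the logarithm when $\gamma_j=0$. Her *level* $c_j$ is the certainty equivalent of her position, and her *gain* is the increase in her level. For a set $B$ of traders put $w(B)=\sum_{j\in B}w_j$ and $c(B)=\sum_{j\in B}c_j$.

The market maker has a belief $\theta\in\Theta$, a liquidity $b>0$ and a position $y$. Its utility $U$ is of one of two kinds:

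- CRRA with exponent $\gamma_m<1$, starting from $y=b\mathbf e$;
- $U(y)=-\sum_i\theta_ie^{-y_i/b}$, starting from $y=0$. This is the logarithmic market scoring rule (LMSR) of Hanson (2003).

When trader $j$ is called, she chooses $z$ to maximize $V_j(x_j+z)$ subject to $U(y-z)\ge U(y)$. A trading sequence is *admissible* if it calls every trader infinitely often. Put
$$W=\sum_jw_j,\qquad a=b+\max_jw_j .$$

**Assumption 1.** We have $b\le W$. Moreover, either $I=2$, or $\gamma\le0$ for every type in $\mathcal T$.

This assumption is in force throughout. The *primitives* are $I$, $\mathcal T$, $\theta$, the kind of market maker, and $\gamma_m$. They do not include $J$, $b$ or the wealths.

For a type $\tau=(\pi,\gamma)$ let $\sigma=1/(1-\gamma)$. The least cost of a position of level one at price $p$, and the position that achieves it, are
$$m_\tau(p)=\Big(\sum_i\pi_i^{\sigma}p_i^{1-\sigma}\Big)^{\frac1{1-\sigma}},\qquad h_\tau(p)=\nabla m_\tau(p)=\Big(\big(\pi_im_\tau(p)/p_i\big)^{\sigma}\Big)_{i\le I}. \tag{1}$$
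For $\gamma=0$ we have $m_\tau(p)=e^{-\mathrm{KL}(\pi\|p)}$. We write $m_j,h_j$ for the functions of trader $j$.

Every positive position is uniquely $x_j=c_jh_j(p_j)$, where the *personal price* $p_j\in\Theta$ is the normalized gradient of $V_j$. Likewise $y=bh_0(p_0)$, where $p_0$ is the market price. Here $h_0=h_{(\theta,\gamma_m)}$ for a CRRA market maker, and $h_{0,i}(p)=\log(\theta_i/p_i)$ for the LMSR. Initially $c_j=w_j$, $p_j=\pi_j$ and $p_0=\theta$.

By the Inada conditions and strict concavity, the optimal trade is interior and unique. It leaves both parties at a common price $r$, where $(c_j',r)$ is the unique solution of
$$c_j'h_j(r)+bh_0(r)=c_jh_j(p_j)+bh_0(p_0). \tag{2}$$

Every admissible sequence converges to a state in which all prices agree (Yu et al. 2022; Lemma 2 below gives a short proof). The limiting price $p$ and levels therefore satisfy
$$\sum_jc_jh_j(p)+bh_0(p)=W\mathbf e+bh_0(\theta),\qquad c_j\ge w_j . \tag{3}$$
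These conditions say that the allocation is Pareto optimal and individually rational. We denote by $\mathcal R$ the set of limiting prices of admissible sequences.

## 3 Attainable Limits with Finitely Many Types

Suppose there are $K$ types, and type $k$ has total wealth $W_k\ge\omega W$ for some $\omega>0$. Write $\pi^k,m^k,h^k$ for its belief and its functions (1). If type $k$ gains $g_k$ in total, then (3) becomes
$$\sum_k(W_k+g_k)h^k(p)+bh_0(p)=W\mathbf e+bh_0(\theta). \tag{4}$$
Our first result says that this necessary condition is almost sufficient.

**Theorem 1.** *There is a constant $C_1$, depending only on $\omega$ and the primitives, with the following property. If $p\in\Theta$ and $g_1,\dots,g_K\ge C_1a$ satisfy (4), then some admissible sequence has limiting price exactly $p$ and gives type $k$ total gain exactly $g_k$ for every $k$.*

When beliefs differ, the total gains are of order $W$. The excluded layer thus has relative width $O(a/W)$, which is $O(1/J)$ for a fixed market maker and comparable wealths. Its order cannot be improved. In binary markets we identify a price or belief with its first coordinate.

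**Proposition 1.** *Let $I=K=2$ and $\pi^1<\theta\le\pi^2$, and let all traders have the same wealth. Along every admissible sequence, type 1 gains at least $\kappa a$. The constant $\kappa>0$ depends only on $\omega$, the two types and the primitives.*

The construction behind Theorem 1 keeps the traders in a few large groups, each with a common personal price. When the market maker arrives from another group, a favored trader goes first and takes the gain from the price gap. This displaces her personal price only slightly if she is rich. A second favored trader then passes the displacement on to the group in still smaller pieces. A gain is quadratic in the price gap while volume is linear in it, so the group absorbs the volume and gains almost nothing. As the favored traders grow richer, the gains that escape them form a convergent series.

**Proposition 2.** *Fix the market maker, $\omega$, and a compact interval in $(0,\infty)$ containing all wealths. For any $2K$ traders there is an admissible sequence along which all other traders together gain at most a constant independent of $J$.*

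## 4 Limiting Prices in a Large Market

### 4.1 The Limit Set

Let $\mu_J=W^{-1}\sum_jw_j\delta_{\tau_j}$ be the distribution of wealth over types. For a probability measure $\mu$ on $\mathcal T$, define
$$\mathcal E(\mu)=\Big\{p\in\Theta:\ \int h_\tau(p)\,d(\mu+\nu)=\mathbf e\ \text{ for some finite measure }\nu\ge0\text{ on }\operatorname{supp}\mu\Big\}. \tag{5}$$
These are the prices that support individually rational Pareto optimal allocations without a market maker. The measure $\nu$ records the gains.

**Theorem 2.**

*(i) In the setting of Section 3, $d_H(\mathcal R,\mathcal E(\mu_J))\le Ca/W$, where $C$ depends only on $\omega$ and the primitives.*

*(ii) Consider markets with common primitives such that $\mu_J\to\mu$ weakly, all types lie in $\operatorname{supp}\mu$, and $a/W\to0$. Then $d_H(\mathcal R,\mathcal E(\mu))\to0$.*

*(iii) If $\operatorname{supp}\mu$ contains two different beliefs, then $\mathcal E(\mu)$ has more than one point.*

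The hypotheses of (ii) hold almost surely if the pairs $(w_j,\tau_j)$ are i.i.d. with finite mean wealth and $b=o(J)$. Such populations are the subject of the invariance theorem of Yu et al. That theorem concerns a typical sequence, while Theorem 2 concerns all sequences.

The limit set has a simple interpretation for logarithmic traders. Their competitive price is the wealth-weighted mean belief (see Wolfers and Zitzewitz 2006). By (1), $p\in\mathcal E(\mu)$ exactly when
$$p=\int e^{-\mathrm{KL}(\pi\|p)}\,\pi\,d\mu+\Big(1-\int e^{-\mathrm{KL}(\pi\|p)}d\mu\Big)\hat\pi$$
for some $\hat\pi$ in the convex hull of the beliefs in $\operatorname{supp}\mu$. Each trader keeps the fraction $e^{-\mathrm{KL}(\pi\|p)}$ of her weight. The order assigns the rest, and it may assign all of it to a very small minority.

**Example 1.** Two camps of logarithmic traders have equal wealth and binary beliefs $\alpha<1/2$ and $1-\alpha$. The competitive price is $1/2$. The pessimists are individually rational when
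$$p\le1-\alpha-\big(\tfrac12-\alpha\big)e^{-\mathrm{KL}(\alpha\|p)}.$$
The right side minus the left is convex in $p$, positive at $\alpha$ and negative at $1-\alpha$. It therefore has one root $p_+$ between them, and by symmetry $\mathcal E(\mu)=[1-p_+,p_+]$.

| Beliefs | $\mathcal E(\mu)$, rounded |
|---|---|
| 0.4 and 0.6 | [0.498, 0.502] |
| 0.2 and 0.8 | [0.423, 0.577] |
| 0.1 and 0.9 | [0.260, 0.740] |
| 0.01 and 0.99 | [0.022, 0.978] |

At an interior point of the interval, (4) has a solution with both gains of order $W$. By Theorem 1, that point is exactly a limiting price once $a/W$ is small.

### 4.2 Trading in Rounds

The sequences above call some traders far more often than others, and a designer might hope to remove the effect by forbidding this. A *round* is a permutation of all the traders. Let $\mathcal R^{\rm rd}\subset\mathcal R$ be the set of limiting prices of sequences made of rounds, where the permutation may change from round to round.

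**Theorem 3.** *In Theorem 2(ii), suppose also that $I=2$, that $b$ is fixed, and that all wealths lie in a fixed compact interval in $(0,\infty)$. Then $d_H(\mathcal R^{\rm rd},\mathcal E(\mu))\to0$.*

## 5 Conclusion

In a large CRRA market, Pareto optimality and individual rationality are asymptotically the only restrictions on the limiting price that hold for every trading order. Any sharper price formula must rest on an assumption about arrivals. In binary markets, equal numbers of turns are not a sufficient assumption.

Several questions remain. We have not covered $0<\gamma<1$ with three or more outcomes, where our argument does not keep personal prices away from the boundary of the simplex. Theorem 3 is proved only for two outcomes. Theorem 1 prescribes the gains of types, and not those of individuals. Finally, our sequences are computed from the traders' types, and it would be useful to know what can be achieved from observed trades alone.

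## Appendix A: Proofs of Main Results

Positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on the primitives and, where it is present, on $\omega$.

### A.1 Preliminary Results

Treat the market maker as participant $0$, with $c_0=b$ and $m_0(p)=p\cdot h_0(p)$. Define
$$D_j(r,p)=r\cdot h_j(p)-m_j(r).$$
This is the Bregman divergence of $-m_j$ on $\Theta$. For the LMSR it equals $\mathrm{KL}(r\|p)$. For a CRRA type, the Hessian form of $-m$ at a vector $v$ is $\sigma m(p)$ times the variance of $v_i/p_i$ under the weights $p_ih_i(p)/m(p)$. It is positive for nonzero $v$ with $\sum_iv_i=0$.

Hence, on each compact subset of $\Theta$ and with constants depending on it,
$$\kappa|r-p|^2\le D_j(r,p)\le C|r-p|^2\quad(j\ge0),\qquad \kappa\le m_j\le1\quad(j\ge1). \tag{6}$$
On such a set $h_\tau(p)$ is bounded and Lipschitz in $(\tau,p)$, and $h_0$ is bounded and Lipschitz in $p$.

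For a set $G$ of traders put
$$\Delta_G(r)=\sum_{j\in G\cup\{0\}}c_jD_j(r,p_j).$$
We omit $G$ when it contains everyone. Primes denote values in a later state. If only members of $G$ trade, conservation of positions gives
$$\sum_{j\in G}(c_j'-c_j)m_j(r)=\Delta_G(r)-\Delta_G'(r)\qquad\text{for every }r\in\Theta. \tag{7}$$
We use three consequences. First, $\Delta_G(r)$ does not increase. Second, for $r$ in a compact set, $G$ gains at most $C\Delta_G(r)$. Third, if $G$ and the market maker end at the common price $r$, then $G$ gains at least $\Delta_G(r)$.

Taking $r=\theta$ shows that the sum of all levels never exceeds $CW$. Since $h_0$ is bounded below on $\Theta$ and $b\le W$, we also have
$$\sum_jx_j=W\mathbf e+b\big(h_0(\theta)-h_0(p_0)\big)\le CW\mathbf e. \tag{8}$$

**Lemma 1.** *(i) If $I=2$, the price after a trade by $j$ lies between $p_j$ and $p_0$.*

*(ii) For each $A>0$ there is a compact $\Theta_A\subset\Theta$, depending only on $A$ and the primitives, with the following property. Consider a state reached by trading, or a limit of such states. If the members of a nonempty set $B$ share a price $r\in\Theta$ and $\sum_{j\in B}x_j\le Ac(B)\mathbf e$, then $r\in\Theta_A$.*

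*(iii) One compact set $\Theta_0\subset\Theta$, depending only on the primitives, contains $\theta$, all beliefs, all prices satisfying (3), and all sets $\mathcal E(\mu)$.*

*Proof.* Let $I=2$, and let $r$ be the price after the trade. Applying (7) at $p_j$ and at $p_0$ gives $D_0(p_j,r)\le D_0(p_j,p_0)$ and $D_j(p_0,r)\le D_j(p_0,p_j)$. In one dimension, $D(q,\cdot)$ increases strictly as its argument moves away from $q$. This proves (i).

All prices therefore stay in the interval spanned by $\theta$ and the beliefs in $\mathcal T$, which gives (ii). At a price above this interval, $h_0$ and all $h_\tau$ have a first coordinate smaller than the second. Below it the reverse holds. The right sides of (3) and (5) have equal coordinates, so (iii) follows.

Now suppose all $\gamma\le0$. Let $\underline\pi$ be the least coordinate of a belief in $\mathcal T$, and let $r_i$ be the least coordinate of $r$. The number $m_\tau(r)$ is a $\pi$-weighted power mean of the ratios $r_k/\pi_k$ with exponent $1-\sigma\ge0$. So
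$$m_\tau(r)\ge\prod_kr_k^{\pi_k}\ge I^{-1}r_i^{1-\underline\pi},\qquad h_{\tau,i}(r)\ge\big(\underline\pi\,r_i^{-\underline\pi}/I\big)^{\sigma}.$$
The last bound tends to infinity as $r_i\to0$, uniformly in $\tau$. This proves (ii), and with the inequality in (8) it proves (iii). ∎

By (8), a set of wealth at least $\omega W$ with a common price has that price in $\Theta_{C/\omega}$. Applied to single traders, the lemma shows that in a given market the reachable states $((c_j,p_j)_j,p_0)$ have a compact closure $\mathcal X$, with all prices in $\Theta$. A limit of solutions of (2) solves (2), and the solution is unique. Each trader's move is therefore a continuous map of $\mathcal X$ into itself.

Call $s'$ *accessible* from $s$ if it is a limit of states obtained from $s$ by finitely many trades. The states accessible from $s$ form a compact set. By continuity, accessibility is transitive and (7) passes to the limit.

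To *settle* $G$ means to pass to a state that maximizes $c(G)$ among those accessible by trades of $G$. By (7), a trader with $p_j\ne p_0$ gains strictly. So after a settlement every member of $G$ has the market price. A *rest state* is a state in which all prices agree.

**Lemma 2.** *Every admissible sequence converges to a rest state. Every rest state in $\mathcal X$ can be approximated arbitrarily well by limits of admissible sequences.*

*Proof.* Let $s\in\mathcal X$ have market price $r$, and let $G=\{j:p_j=r\}$. Then $\Delta_G(r)$ vanishes at $s$. By (6) and (7), trades of $G$ that start close enough to $s$ remain close to $s$.

Let $s$ be a cluster point of an admissible trajectory. Suppose $G$ omits some trader. After each close approach to $s$, the first trade from outside $G$ takes place near $s$, and so gains a fixed positive amount. This happens infinitely often, contradicting the bound on levels. Thus $s$ is a rest state, and the first paragraph gives convergence.

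For the second claim, approach the given rest state by finitely many trades and continue with any admissible sequence. ∎

### A.2 Diverting the Gains from Trade

**Lemma 3.** *Let the members of $H$ share a price $q$, and let the market price be $p$. Settle a set $F\subset H$ with $c(F)\ge\omega b$. Let $r$ be the new price and $u$ the gain of $F$. If $p,q,r$ lie in a given compact subset of $\Theta$, then, with constants depending also on that set,*
$$u\le Cb,\qquad c(F)|r-q|\le C\sqrt{bu},\qquad \Delta_H'(q)\le\frac{Cbu}{c(F)+u}.$$

*Proof.* Identity (7) at $q$ gives $u\le Cb$, and at $r$ it gives $b|p-r|^2\le Cu$. Conservation of positions reads
$$\sum_{j\in F}c_j\big(h_j(r)-h_j(q)\big)=b\big(h_0(p)-h_0(r)\big)-\sum_{j\in F}(c_j'-c_j)h_j(r).$$
Take the inner product with $q-r$. The left side becomes $\sum_{j\in F}c_j(D_j(q,r)+D_j(r,q))$, which is at least $\kappa c(F)|r-q|^2$. Hence
$$c(F)|r-q|\le C(b|p-r|+u)\le C\sqrt{bu}.$$
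The members of $H\setminus F$ are still at $q$, and $c(F)+u+b\le Cc(F)$. Therefore
$$\Delta_H'(q)\le Cc(F)|r-q|^2\le \frac{Cbu}{c(F)+u}.\qquad∎$$

Partition the traders into *groups* $G_1,\dots,G_K$, each of wealth at least $\omega W$. A state is *tidy* if each group has a common price and the market price is one of these. A *team* is the union of $2K$ disjoint sets, called *shields*, with two shields inside each group.

**Lemma 4.** *Consider a tidy state $s$ and a team whose shields all have wealth at least $\ell\ge\omega b$. Let $g\in[0,\infty]$ and $r\in\Theta_0$. There is a tidy state $s'$, accessible from $s$, such that the gain $u$ of the team and the gain $v$ of everyone else satisfy:*

*(a) $v\le C\min\{b^2/\ell,\ (b/\ell)^2u\}$;*

*(b) $u\le g+C(b/W)\Delta(r)\le g+Cb$, with $\Delta(r)$ evaluated at $s$;*

*(c) either $u\ge g$ or $s'$ is a rest state.*

*Proof.* We define a *visit* to a group $G$ from a tidy state. Name its shields $F_1,F_2$ so that $f:=c(F_1)\le c(F_2)$, and put $H=G\setminus F_1$. First settle $F_1$. Then repeat the following cycle indefinitely, and pass to a cluster point:
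$$\text{settle }F_2,\qquad\text{settle }H,\qquad\text{settle }F_1 .$$
The gains are summable. By the third consequence of (7), the price changes in successive settlements tend to zero. So at the cluster point $F_1$, $H$ and the market maker agree, and the state is tidy.

Let $q$ and $p$ be the group price and the market price when the visit begins. Both lie in $\Theta_{C/\omega}$. Throughout the visit, $\Delta_G(q)\le bD_0(q,p)\le Cb$. For $B\in\{F_1,F_2,H\}$ this gives
$$q\cdot\sum_{j\in B}x_j\le c(B)+\Delta_G(q)\le Cc(B).$$
By Lemma 1(ii), all settlements end at prices in one fixed compact set. So Lemma 3 applies with uniform constants.

Let $u_0$ be the gain in the first settlement. By Lemma 3 for $F_1\subset G$ and by (7), all later gains in the visit sum to at most $Cbu_0/(f+u_0)$.

At the start of each cycle, $H$ has a common price. If settling $F_2$ gains $\tilde u$, then Lemma 3 for $F_2\subset H$ and (7) show that the next settlement of $H$ gains at most $Cb\tilde u/f$. Traders outside the team trade only in settlements of $H$. Their gain during the visit is therefore at most
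$$\frac{Cb}{f}\cdot\frac{bu_0}{f+u_0}=Cb^2\Big(\frac1f-\frac1{f+u_0}\Big). \tag{9}$$

Now visit the groups cyclically, and stop as soon as the team has gained at least $g$. If this never happens, pass to a cluster point of the states between visits. The price changes in successive visits tend to zero, as before, so this point is a rest state. This proves (c).

Levels never decrease. So over the visits in which a given shield acts as $F_1$, the terms (9) sum to at most $Cb^2/\ell$. There are at most $2/\omega$ shields. Each term is also at most $C(b/\ell)^2u_0$. This proves (a).

Finally, one visit gains at most $Cb|q-p|^2$. Both $p$ and $q$ are prices of groups, so $\kappa W|q-p|^2\le\Delta(r)$ at the start of the visit. Since $\Delta(r)$ never increases and is initially at most $CW$, (b) follows. ∎

### A.3 Proofs of Main Results in Section 3

**Proof of Theorem 1.** By Lemma 1(iii), $p\in\Theta_0$. The inner product of (4) with $p$ gives $g_k\le CW$. A large $C_1$ therefore forces $a/W$ to be as small as we wish. We choose a large constant $A\ge1$ first and $C_1$ afterwards. The constants $C$ below do not depend on $A$.

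**(I) Forming the groups.** For each $k$, choose $2K$ disjoint sets of traders of type $k$, each of wealth between $\ell=Aa$ and $(A+1)a$. These are the shields of team $k$. Let $G_k$ consist of the remaining traders of type $k$ and two shields of every team. Then $w(G_k)\ge\omega W/2$.

Settle $G_1,\dots,G_K$ in turn. Before $G_k$ is settled, only shields and the market maker contribute to $\Delta_{G_k}(\pi^k)$. So we reach a tidy state with total gain at most $CAa$.

**(II) Deficits.** Let $d_k$ be $g_k$ minus the gain of type $k$ so far. Conservation and (4) give, in every state,
$$\Delta(p)=\sum_kd_k\,m^k(p). \tag{10}$$

No rest state has all $d_k>0$. Indeed, let $q$ be its price, and value the total resources at $q$, using first the rest state and then (4). This gives
$$\sum_k(W_k+g_k-d_k)m^k(q)+bm_0(q)\ \ge\ \sum_k(W_k+g_k)m^k(q)+bm_0(q).$$

**(III) Lowering the deficits.** Call a tidy state *$\zeta$-balanced* if $\zeta/2\le d_k\le\zeta$ for all $k$. Start from a tidy state with all $d_k\ge\zeta>0$. Apply Lemma 4 to teams $1,\dots,K$ in turn, with $r=p$ and with $g$ equal to the current value of $(d_k-\zeta)^+$. Let $\xi$ be the sum of $v+(u-g)^+$ over these $K$ stages.

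Suppose $\xi\le\zeta/2$. Then every deficit stays at least $\zeta/2$. By (II) no stage ends in a rest state, so by Lemma 4(c) every deficit ends at most $\zeta$. The result is $\zeta$-balanced.

Apply this after (I) with $\zeta_0=Aa$. All deficits are at least $\zeta_0$ if $C_1$ is large, and $\xi\le Cb\le\zeta_0/2$ if $A$ is large. So a $\zeta_0$-balanced state is accessible from the initial state.

**(IV) Passing to one infinite sequence.** Let $\tilde s$ be $\zeta$-balanced. We claim that a $\zeta/4$-balanced state is accessible from every $s\in\mathcal X$ close enough to $\tilde s$.

Let $q_k$ be the group prices at $\tilde s$. By (10), $|q_k-p|^2\le C\zeta/W$. For $s$ close enough to $\tilde s$,
$$0.4\zeta\le d_k\le2\zeta,\qquad |p_0-p|^2\le \frac{C\zeta}W,\qquad\sum_{j\in G_k}c_jD_j(q_k,p_j)\le \frac{b\zeta}W .$$
In particular, $\Delta(p)\le2K\zeta$ from $s$ onward.

From $s$, settle $G_1,\dots,G_K$ in turn. After each settlement the market price is a group price, so again $|p_0-p|^2\le C\zeta/W$. By (7) at $q_k$, each settlement gains at most $Cb\zeta/W$. For small $b/W$ we obtain a tidy state with all $d_k\ge\zeta/4$.

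Now apply (III) with $\zeta/4$. All remaining gains are at most $C\Delta(p)\le C\zeta$. Lemma 4 therefore gives $\xi\le C(A^{-2}+b/W)\zeta\le\zeta/8$, which proves the claim.

Make finitely many trades to come close to the $\zeta_0$-balanced state. From the state actually reached, make finitely many more to come close to a $\zeta_0/4$-balanced state, and so on. Each of these blocks can be chosen to contain every trader. Indeed, each begins by approximating settlements of all groups, and a settled state is fixed by further trades of its members.

The concatenation is thus admissible. Along it $d_k\to0$ for all $k$. By (10), $\Delta(p)\to0$, so the limiting price is $p$. ∎

**Proof of Proposition 1.** Let $w$ be the common wealth, $g$ the gain of type 1, and $d=(\theta-\pi^1)/3$. By Lemma 1(i), all prices stay in $[\pi^1,\pi^2]$.

We first show that $g\ge\kappa b$. If the market price never falls below $\pi^1+2d$, each trader of type 1 gains at least $\kappa w$ in her first trade, and $g\ge\kappa W\ge\kappa b$.

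Otherwise, consider the trades that set a new minimum of the price, up to the first one that ends below $\pi^1+2d$. Anyone who has traded holds a past market price, so each of these is the first trade of a trader of type 1. Suppose it moves the price from $p$ to $r$ and gains $u$. By (2), (6) and (7),
$$u\ge\kappa\big(w(r-\pi^1)^2+b(p-r)^2\big),\qquad b(p-r)\le C\big(w(r-\pi^1)+u\big).$$
One of $r-\pi^1$ and $p-r$ is at least $d$. In either case $b(p-r)\le Cu$. These price drops sum to at least $d$, so $g\ge\kappa b$.

It remains to treat $b\le w$. Stop when a price of type 1 first exceeds $\pi^1+d$, or a price of type 2 first falls below $\pi^1+2d$. This happens because the prices merge. The difference between a trader's two holdings has a constant sign within each type. At the stopping time its sum over one of the types is thus at least $\kappa w$ in absolute value. By conservation, the sum over type 1 is at least $\kappa w-Cb$ in absolute value.

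A maximal run of trades by type 1 changes this sum by at most $Cb$. So there have been at least $\kappa w/b-C$ such runs. Each begins with a price gap of at least $d$, and so gains at least $\kappa b$. Hence $g\ge\kappa w-Cb$. Together with $g\ge\kappa b$, this gives the result. ∎

**Proof of Proposition 2.** We may assume that $J$ is large. Use the $2K$ traders as shields of one trader each, and add two of them to the remaining traders of each type. After decreasing $\omega$, the hypotheses of Lemma 4 on groups and shields hold. Settling the groups gains a bounded amount, as in step (I). Apply Lemma 4 with $g=\infty$, and then Lemma 2. ∎

### A.4 Proofs of Main Results in Section 4

**Lemma 5.** *(i) Let $p,q\in\Theta_0$, and let $\rho,\rho'$ be finite measures on $\mathcal T$ of mass at least one. Suppose $\int h_\tau(p)\,d\rho$ and $\int h_\tau(q)\,d\rho'$ are within $\varepsilon$ of $\mathbf e$, and $(\rho-\rho')^+$ has mass at most $\varepsilon$. Then $|p-q|\le C\varepsilon$.*

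*(ii) For every nonzero finite measure $\nu\ge0$ on $\operatorname{supp}\mu$, there are $t\ge0$ and $q\in\Theta$ with $\int h_\tau(q)\,d(\mu+t\nu)=\mathbf e$.*

*Proof.* (i) We have $\int m_\tau(p)\,d\rho\ge1-\varepsilon$ and $\int m_\tau(p)\,d\rho'\le p\cdot\int h_\tau(q)\,d\rho'\le1+\varepsilon$. By (6), $(\rho'-\rho)^+$ also has mass at most $C\varepsilon$. Therefore $|\int(h_\tau(p)-h_\tau(q))\,d\rho'|\le C\varepsilon$. The inner product of this integral with $q-p$ is at least $\kappa|p-q|^2$, again by (6).

(ii) Let $\phi(t)$ be the maximum of $\int m_\tau\,d(\mu+t\nu)$ over the closed simplex. It is continuous and unbounded, and $\phi(0)\le1$. Choose $t$ with $\phi(t)=1$.

At a boundary point, each concave function $m_\tau$ has a positive derivative toward the center. Indeed, $m_\tau$ vanishes there if $\sigma\ge1$, and the derivative is infinite if $\sigma<1$. By monotone convergence the integral has a positive derivative too, so a maximizer $q$ is interior. The gradient at $q$ is a multiple of $\mathbf e$, and by Euler's identity the multiple is $\phi(t)=1$. ∎

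Assume that all types lie in $\operatorname{supp}\mu$, and put
$$\varepsilon_J=\frac bW+\sup_{q\in\Theta_0}\Big|\int h_\tau(q)\,d(\mu_J-\mu)\Big|.$$
Under the hypotheses of Theorem 2(ii), $\varepsilon_J\to0$, because the integrands are uniformly Lipschitz. By Carathéodory's theorem, each $p\in\mathcal E(\mu)$ satisfies (5) with a measure $\nu=\sum_{l\le I}\nu_l\delta_{\tau^l}$. Its mass is at most $C$.

**Lemma 6.** *Take such $p$ and $\nu$, and let $\varepsilon_J\le\varepsilon\le1$. Let $T_1,\dots,T_I$ be disjoint sets of traders, with all types in $T_l$ within $\varepsilon$ of $\tau^l$. Suppose that in a state $s\in\mathcal X$:*

- *each $T_l$ has gained at most $(\nu_l+\varepsilon)W$, and all other traders together at most $\varepsilon W$;*
- *either $s$ is a rest state, or each $T_l$ has gained at least $\nu_lW$.*

*Then every rest state accessible from $s$ has its price within $C\varepsilon$ of $p$.*

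*Proof.* Initially
$$\Delta(p)=W-\sum_jw_jm_j(p)+bD_0(p,\theta)\le W\sum_l\nu_lm_{\tau^l}(p)+C\varepsilon W.$$
If each $T_l$ has gained at least $\nu_lW$, then (7) gives $\Delta(p)\le C\varepsilon W$ at $s$. So in both cases the gains after $s$ total at most $C\varepsilon W$.

Let $q$ be the final price, let $\nu_l'W$ be the final gain of $T_l$, and put $\nu'=\sum_l\nu_l'\delta_{\tau^l}$. Then $\nu_l'\le\nu_l+C\varepsilon$. By (3), $\int h_\tau(q)\,d(\mu+\nu')$ is within $C\varepsilon$ of $\mathbf e$. Apply Lemma 5(i). ∎

**Proof of Theorem 2.** We prove (ii) with explicit errors and then deduce (i).

Let $p\in\mathcal R$, with limiting levels $c_j$, and set $\nu=\varepsilon_J\mu+W^{-1}\sum_j(c_j-w_j)\delta_{\tau_j}$. By (3), $\int h_\tau(p)\,d(\mu+\nu)$ is within $C\varepsilon_J$ of $\mathbf e$. Take $t$ and $q\in\mathcal E(\mu)$ from Lemma 5(ii). One of $\mu+\nu$ and $\mu+t\nu$ dominates the other, so Lemma 5(i) gives $|p-q|\le C\varepsilon_J$.

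Conversely, let $p\in\mathcal E(\mu)$, with $\nu=\sum_l\nu_l\delta_{\tau^l}$. Fix a small $\eta>0$. Constants that depend on $\eta$ and $\mu$ are written $C_\eta$. Divide $\operatorname{supp}\mu$ into the Voronoi cells of a maximal $\eta$-separated subset. Each cell lies within $\eta$ of its center and contains a relatively open ball. By weak convergence, each holds wealth at least $W/C_\eta$ for large $J$.

For each $l$, form a team $T_l$ from traders in the cell of $\tau^l$, with shields of wealth between $a$ and $2a$. The teams can be taken disjoint. A group consists of the remaining traders of one cell and two shields of each team.

Settle the groups in turn. By (7) at the beliefs of the centers, this gains at most $C\eta^2W+C_\eta a$. Then apply Lemma 4 to $T_1,\dots,T_I$ in turn, with $g=\nu_lW$. The resulting state satisfies Lemma 6 with $\varepsilon=C\eta+C_\eta a/W+\varepsilon_J$. Settling all traders and applying Lemma 2 gives
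$$\operatorname{dist}(p,\mathcal R)\le C\eta+C_\eta a/W+C\varepsilon_J,$$
uniformly in $p$. Let $J\to\infty$ and then $\eta\to0$ to obtain (ii).

For (i), take $\mu=\mu_J$ and let the cells be the single types. The terms $C\eta$ and $C\eta^2W$ disappear, $\varepsilon_J=b/W$, and $C_\eta$ is replaced by a constant depending on $\omega$. The teams exist when $a/W$ is small, and otherwise the bound is trivial.

For (iii), note that $\mathcal E(\mu)$ is nonempty by Lemma 5(ii). Suppose it equals $\{p\}$, and put $v=\mathbf e-\int h_\tau(p)\,d\mu$. Then $p\cdot v=\int(1-m_\tau(p))\,d\mu>0$, because $m_\tau(p)<1$ unless $\pi=p$. Lemma 5(ii) with $\nu=\delta_\tau$ shows that $h_\tau(p)$ is parallel to $v$ for every $\tau\in\operatorname{supp}\mu$. Hence $\mathbf e$ is parallel to $v$, and so to every such $h_\tau(p)$. By (1), all beliefs equal $p$, a contradiction. ∎

**Proof of Theorem 3.** Since $\mathcal R^{\rm rd}\subset\mathcal R$, it suffices to approximate each $p\in\mathcal E(\mu)$, uniformly in $p$. Constants may now depend on $b$ and on the bounds for wealth.

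By Lemma 1(i), all prices lie in a fixed interval. A trade by $j$ that ends at $r$ has gain between $\kappa((p_j-r)^2+(p_0-r)^2)$ and $C$. So if $j$ and $j'$ trade consecutively, their gains sum to at least $\kappa(p_j-p_{j'})^2$, with both prices taken before the two trades.

Form cells, teams and groups as in the previous proof, except that each team now has $n=\lceil\sqrt J\rceil$ members in each group. In every round the groups take turns. One team is *active*. In a group's turn, a member of the active team, the *opener*, trades first. Every other member of the group then trades once. Let $u$ be the opener's gain and $v$ the gain of the others.

**(I) One turn.** At the start of the turn of $G$, let $\bar p$ be the unweighted mean of its members' prices, and put
$$S=\sum_{j\in G}(p_j-\bar p)^2,\qquad E=\min_q\sum_{j\in G}c_jD_j(q,p_j),\qquad M=\max_{j\le J}c_j .$$
The minimum is over the fixed interval, and $q$ will denote a minimizer. By (6),
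$$\kappa|G|(q-\bar p)^2\le E\le CMS .$$

Consider the $\lceil n/2\rceil$ active members of $G$ with the lowest levels. Their levels are at most $CJ/n$. As the opener $f$, choose the one whose price is nearest to $\bar p$. Then $(p_f-\bar p)^2\le2S/n$. Since $|G|\ge J/C_\eta$,
$$(p_f-q)^2\le C_\eta\lambda S,\qquad\text{where }\lambda=\frac1n+\frac MJ. \tag{11}$$

For large $J$, the squared deviations of the prices in $G\setminus\{f\}$ from their own mean sum to some $S'\ge S/2$. In a uniformly random order of these traders, the squared differences of consecutive prices have expected sum $2S'$. Choose an order that achieves at least this sum. The bound on consecutive trades gives
$$v\ge\kappa S\ge\kappa E/M. \tag{12}$$

Let $r$ be the price after the opener's trade. By Lemma 3, $c_f|r-p_f|\le C\sqrt u$. Just after this trade,
$$\Delta_G(q)=E+c_f\big(D_f(q,r)-D_f(q,p_f)\big)+uD_f(q,r)+bD_0(q,r).$$
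With prices read as vectors,
$$D_f(q,r)-D_f(q,p_f)=D_f(p_f,r)+(q-p_f)\cdot\big(h_f(r)-h_f(p_f)\big).$$
Now apply (7) at $q$ to the rest of the turn. The value $E'$ at the end of the turn satisfies
$$\kappa v+E'\le E+C\big(|q-p_f|\sqrt u+(q-p_f)^2+u/c_f\big). \tag{13}$$
The right side is at most $E+C$. Also, $E$ does not change between the turns of $G$.

**(II) Initial rounds.** Consider the first $n$ rounds, with $T_1$ active. Initially the values $E$ of the groups sum to at most $C\eta^2J+C_\eta n$. By (13), the total gain in these rounds obeys a bound of the same form.

During round $t$ we have $M\le Ct$. Let $E_t$ be the sum of the values $E$ at the start of that round. By (12), $\sum_{t\le n}E_t/t\le CJ$. So $E_t\le CJ/\log J$ for some $t\le n$. End the initial phase at the start of that round.

**(III) Main rounds.** Keep $T_1$ active until its gains from opening in this phase total at least $\nu_1W$, and switch at the end of that round. Do the same for $T_2,\dots,T_I$. Each team overshoots by at most $C_\eta$.

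Number the turns of this phase by $t$, and let $\Lambda_t$ be the sum of the gains $v$ before turn $t$. A trader's level is at most $C\sqrt J$ at the start of the phase and just after each of her openings. All her other gains count toward $\Lambda_t$. So $M\le C\sqrt J+\Lambda_t$, and $\lambda\le C(\sqrt J+\Lambda_t)/J$.

By (11) and (12), $(q-p_f)^2\le C_\eta\lambda v$. Substituting in (13) and using the inequality of arithmetic and geometric means gives
$$\tfrac\kappa2v+E'\le E+C_\eta\lambda(u+v)+Cu/c_f .$$
Over the openings of one trader, the terms $u/c_f$ sum to at most $C\log J$. There are at most $C_\eta n$ openers. Summing over turns, we get
$$\Lambda_{t+1}\le\frac{CJ}{\log J}+C_\eta\sqrt J\log J+C_\eta\sum_{t'\le t}\big(\sqrt J+\Lambda_{t'}\big)\frac{u_{t'}+v_{t'}}J .$$
The weights $(u_{t'}+v_{t'})/J$ sum to at most $C$. The discrete Gronwall inequality therefore gives $\Lambda_t\le C_\eta J/\log J$ for all $t$.

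If all teams finish, let $s$ be the state at that time and continue with arbitrary rounds. If some team never finishes, the main phase is itself an infinite sequence of rounds, and we let $s$ be its limit, which is a rest state. In both cases Lemma 6 applies with $\varepsilon=C\eta+C_\eta/\log J+\varepsilon_J$. The limiting price is thus within $C\varepsilon$ of $p$. Let $J\to\infty$ and then $\eta\to0$. ∎
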